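# Streaming Data and Non-Ignorable Attrition: Rate-Optimal Panel Quantile Estimation without Refreshment Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper shows that frequent measurement can correct attrition on unobservables, with no refreshment sample, external instrument, rank condition or model for the outcome process. There are $N$ subjects and $T$ readings, and the odds of leaving at any one reading are of order $1/T$. These odds may depend on past outcomes, on the current outcome, which is missing for those who leave, and on the next $m$ outcomes. We prove that the law of the complete trajectory is identified to within order $\sqrt{(m+1)/T}$ in total variation. When the odds are an unknown smooth function, which may involve individual effects, we construct a weighted quantile regression estimator with error of order $N^{-1/2}+\sqrt{(m+1)/T}$ under arbitrary dependence over time. This rate is minimax, and it holds even when the attrition function is not identified. We also obtain a Gaussian limit and uniformly valid confidence sets.

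## 1. Introduction

Meters, sensors and online platforms record the participants of an experiment thousands of times. They do not keep them from leaving. As Hausman and Wise (1979) emphasized, the decision to leave may depend on the very outcome that goes unrecorded, and randomization at the start of a study offers no protection against this selection. In this paper, we ask how much of the problem is solved by the frequency of the readings.

Existing remedies use other information. One can specify a likelihood for the outcomes (Hausman and Wise 1979, Diggle and Kenward 1994, Dupuy, Grama and Mesbah 2006), draw a refreshment sample (Hirano, Imbens, Ridder and Rubin 2001), or impose Markov and completeness conditions (Sasaki 2015). One can also use a shadow variable, which predicts the outcome but is excluded from the selection equation. That approach requires completeness (D'Haultfœuille 2010) or a range condition (Li, Miao and Tchetgen Tchetgen 2023, Díaz 2026), and it deteriorates as the shadow variable weakens (Bücker 2026). Without such conditions, the usual recourse is sensitivity analysis (Kenward, Molenberghs and Thijs 2003, Tan 2023).

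Harding and Lamarche (2019) suggested a different source of information for panel quantile models. They replace the refreshment sample by a "streaming sample" of readings taken just before the subject leaves. Their Assumption 3 equates the probability of staying given the missing outcome with the probability given the nearby reading. If the former is strictly monotone in the outcome, the missing outcome must then be a function of that reading and the covariates, which excludes transitory shocks. In related work on treatments in continuous time, Zhang, Joffe and Small (2011) show that discrete observation causes bias. Sun and Crawford (2023) show that the bias vanishes with the mesh in a linear diffusion model, and they leave nonlinear and non-Markov processes open.

This paper establishes that streaming data correct attrition without any assumption that nearby readings resemble one another. It makes three contributions. First, we bound the identified set with no functional form for either outcomes or attrition. Second, for a nonparametric attrition equation we give an estimator with error of order $N^{-1/2}+\sqrt{(m+1)/T}$, and a matching lower bound. Thus root-$N$ estimation, uniformly over outcome processes, is possible precisely when $T/(m+1)$ is at least of order $N$. Third, we provide confidence sets that remain valid however weakly the attrition equation is identified. We know of no earlier root-$N$ result for non-ignorable attrition that is uniform in this sense.

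The main idea is to instrument the attrition index by its own cumulated past. This instrument may be weak, but only in directions that barely change the inverse probability weights. Several other ingredients are borrowed. The moment condition is of the type used by Rotnitzky, Robins and Scharfstein (1998), with an additive specification as in Aalen (1989). The cumulated instrument resembles the eligibility traces analyzed by Tsitsiklis and Van Roy (1997). Our second step is a constant-step recursion as in Bach and Moulines (2013) and Dieuleveut and Bach (2016), and we bound it in the manner of Cesa-Bianchi, Long and Warmuth (1996). It plays the role of the balancing correction in Hirshberg and Wager (2021), with sample splitting as in Chernozhukov et al. (2018).

The next section presents the model, the estimator and the theory. Section 3 discusses examples and Section 4 concludes. Proofs are in the Appendix.

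## 2. The Model and Proposed Estimator

### 2.1. Background

Let $Z_i=(Z_{i0},\ldots,Z_{iT})$ be the record that subject $i$ would have without attrition. The baseline vector $Z_{i0}$ includes treatment status, and $Z_{it}=(Y_{it},X_{it})$ for $t\ge1$. The law of $Z_i$ may change with $T$. We do not assume stationarity, mixing, continuity or a Markov property.

We consider means $\theta=E\phi(Z_i)$ of bounded measurable functions of the whole record, and quantile coefficients
$$\beta_0=\arg\min_{\beta\in\Theta}E\,L_\beta(Z_i).$$
With $\rho_\tau(u)=u(\tau-1\{u<0\})$, the loss $L_\beta(Z_i)=\rho_\tau(Y_{it}-X_{it}'\beta)$ gives quantile treatment effects at date $t$. The loss
$$L_\beta(Z_i)=\min_a\Big\{\frac1T\sum_{t=1}^T\rho_\tau(Y_{it}-X_{it}'\beta-a)+\zeta\rho_\tau(a)\Big\},\qquad \zeta\ge0,$$
gives fixed effects and penalized criteria as in Koenker (2004) and Harding and Lamarche (2019). In each case, $\beta_0$ is what an infinite panel of length $T$ without attrition would deliver. Any incidental parameter or shrinkage bias in that benchmark is a separate matter.

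### 2.2. Attrition

Let $1=s_{i0}\ge s_{i1}\ge\cdots\ge s_{iT}$ indicate participation, and let $T_i=\sum_{t=1}^Ts_{it}$. We observe only $T_i$ and $Z_{i0},\ldots,Z_{iT_i}$. Let $U_i=(Z_i,\alpha_i)$, where $\alpha_i$ collects any latent variables, and define
$$\pi_{it}=P(s_{it}=1\mid s_{i,t-1}=1,U_i),\qquad \frac{\lambda_{it}}T=\frac{1-\pi_{it}}{\pi_{it}}.$$
Thus $\lambda_{it}/T$ is the odds of leaving, and
$$S_{it}:=P(s_{it}=1\mid U_i)=\prod_{u=1}^t(1+\lambda_{iu}/T)^{-1}.\tag{2.1}$$

**ASSUMPTION 1.** *Subjects are independent and identically distributed, and $0\le\lambda_{it}\le\Lambda$ for all $t$.*

Assumption 1 says that the risk of leaving is spread over the study. It implies $S_{iT}\ge e^{-\Lambda}$, and it excludes mass exit at one date or in response to one shock. It does not make attrition small. A fixed fraction of the sample may leave, and the bias of an analysis of completers need not shrink with $T$.

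We say that attrition has *foresight* $m$, with $0\le m<T$, if $\lambda_{it}$ is a function of $Z_{i0},\ldots,Z_{i,(t+m)\wedge T}$. The case $m=0$ is already non-ignorable, since $Z_{it}$ is missing for a subject who leaves at $t$. We write
$$\Delta=(m+1)/T.$$

### 2.3. Identification

**PROPOSITION 1.** *Consider two models that satisfy Assumption 1, have foresight $m$, and generate the same distribution of observed data. Their laws $P$ and $P'$ for the complete record satisfy*
$$\sup_F|P(F)-P'(F)|\le\frac{(3m+1)\Lambda}{2T}\Big\lceil\frac T{m+1}\Big\rceil^{1/2}\le3\Lambda\sqrt{\Delta/2},$$
*where the supremum is over all events. For $m=0$, the first bound is $\Lambda/(2\sqrt T)$.*

Each period can hide a distortion of order $1/T$. Because the two models must produce the same observed exit rates, these distortions accumulate as a martingale. The same calculation underlies the composition theorem of Dwork, Rothblum and Vadhan (2010).

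Uniform estimation needs some restriction on the selection probabilities, even under ignorable attrition (Robins and Ritov 1997). Let $\mathcal H$ be a separable real Hilbert space. Let $\psi_{it}\in\mathcal H$ be a known function of $t$ and $Z_{i0},\ldots,Z_{it}$, with $\|\psi_{it}\|\le1$.

**ASSUMPTION 2.** *There are $\gamma^*\in\mathcal H$ with $\|\gamma^*\|\le B$ and a function $m_i\in\{0,\ldots,m\}$ of $U_i$ such that*
$$\lambda_{it}=\langle\gamma^*,\psi_{i,(t+m_i)\wedge T}\rangle+r_{it},\qquad E\,\bar r_i^2\le\varepsilon^2,\quad\text{where }\ \bar r_i^2=\frac1T\sum_{t=1}^T\sqrt{t/T}\;r_{it}^2 .$$

The remainder $r_{it}$ may depend on all of $U_i$, and the individual foresight $m_i$ is unknown. Section 3 shows that Sobolev classes are covered with $\varepsilon=0$, and individual effects with $\varepsilon=O(T^{-1/2})$.

Define the cumulated features $\Psi_{it}=T^{-1}\sum_{u=1}^t\psi_{iu}$, with $\Psi_{i0}=0$. By (2.1),
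$$E\big[\Psi_{i,t-1}\,(s_{i,t-1}-s_{it}-s_{it}\lambda_{it}/T)\big]=0.$$
With time weights $k_t=2-\sqrt{t/T}$, this suggests the approximate linear equation $E(b_i-A_i\gamma)\approx0$, where
$$b_i=\sum_{t=1}^Tk_t(s_{i,t-1}-s_{it})\Psi_{i,t-1},\qquad A_i\gamma=\frac1T\sum_{t=1}^{T_i}k_t\langle\gamma,\psi_{it}\rangle\Psi_{it}.$$
Both $b_i$ and $A_i$ are observed. Let $\omega_t=(tT)^{-1/2}$, and define an observed seminorm and a self-adjoint operator $\Sigma_i$ by
$$|v|_i^2=\langle v,\Sigma_iv\rangle=\langle v,\Psi_{iT_i}\rangle^2+\sum_{t=1}^{T_i}\omega_t\langle v,\Psi_{i,t-1}\rangle^2 .$$
Lemma 1 in the Appendix shows that, for every realization of the data and every $v\in\mathcal H$,
$$\langle v,A_iv\rangle\ge\tfrac14|v|_i^2,\qquad\|A_i^\top v\|\le2|v|_i,\qquad s_{iT}|\langle v,\Psi_{iT}\rangle|\le|v|_i,\tag{2.2}$$
where $A_i^\top$ is the adjoint.

These inequalities replace a rank condition. Changing $\gamma$ by $v$ changes the log weight of a completer by about $\langle v,\Psi_{iT}\rangle$. By (2.2), any change that matters for the weights is detected by the estimating equation.

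### 2.4. A Quantile Estimator

Let $N=2n$ and divide the subjects into two halves. Fix $\eta=1/48$ and a number $\nu\in[\Delta,1]$.

**Step 1:** Let $\bar A$ and $\bar b$ be the averages of $A_i$ and $b_i$ over one half. Compute
$$\tilde\gamma=(\bar A+\kappa I)^{-1}\bar b,$$
where $\kappa\ge0$ is the smallest value for which $\|\tilde\gamma\|\le B$. The inverse is taken on the finite-dimensional span of the features observed in that half. It exists there by (2.2).

**Step 2:** Number the subjects of the other half $1,\ldots,n$. Starting at $\gamma_1=0$, make one pass through them:
$$\gamma_{i+1}=\gamma_i+\eta\,(b_i-A_i\gamma_i-\nu\gamma_i).$$
For a completer, let $c_i$ be $\langle\tilde\gamma,\Psi_{iT}\rangle$ truncated to $[0,\Lambda]$. Set
$$w_i=s_{iT}\,e^{c_i}\big(1+\langle\gamma_i,\Psi_{iT}\rangle-c_i\big).$$
Exchange the halves and repeat both steps, so that every subject has a weight. We write $\tilde\gamma_{(i)}$ for the first-step estimate used for subject $i$.

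The estimators are
$$\hat\theta=\frac1N\sum_{i=1}^Nw_i\phi(Z_i),\qquad\hat\beta\in\arg\min_{\beta\in\Theta}\sum_{i=1}^Nw_iL_\beta(Z_i).$$
One set of weights serves all dates and quantiles. Some weights may be negative, so the criterion need not be convex, and $\hat\beta$ denotes a global minimizer. For a quantile within a treatment arm, finding it is a one-dimensional search.

### 2.5. Asymptotic Theory

**ASSUMPTION 3.** *The set $\Theta\subset\mathbb R^p$ is compact. For constants $M,c_0>0$ and all $\beta,\beta'\in\Theta$, we have $|L_\beta-L_{\beta'}|\le M\|\beta-\beta'\|$ and $E(L_\beta-L_{\beta_0})\ge c_0\|\beta-\beta_0\|^2$.*

The Lipschitz condition holds for the losses of Section 2.1 when $\|X_{it}\|\le M$. The growth condition is the usual requirement for quantile regression without missing data. Our main result holds in finite samples.

**THEOREM 1.** *Suppose that Assumptions 1 and 2 hold and that $\nu\in[\Delta,1]$.*

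*(i) There is a constant $C$, depending only on $B$ and $\Lambda$, such that for every measurable $\phi$ with $|\phi|\le1$,*
$$\big\{E(\hat\theta-\theta)^2\big\}^{1/2}\le C\big(N^{-1/2}+\nu^{1/2}+\varepsilon\big).$$

*(ii) If Assumption 3 also holds, then $\{E\|\hat\beta-\beta_0\|^2\}^{1/2}$ satisfies the same bound, with $C$ depending only on $B,\Lambda,M,c_0$ and $p$.*

Taking $\nu=\Delta$ gives the rate $N^{-1/2}+\sqrt{(m+1)/T}+\varepsilon$. The constant in part (i) does not depend on the outcome process or on the dimension of $\mathcal H$.

The rate cannot be improved, even when the odds are linear in a single outcome. Let $\mathcal P_{T,m}$ be the set of models without covariates in which:

- $|Y_{it}|\le1$, and $Y_{iT}$ has a density between $1/12$ and $3$ on $[-1,1]$;
- $\lambda_{it}=a_0+a_1Y_{i,(t+m)\wedge T}$ for some $|a_1|\le a_0\le1$.

Let $\beta_0$ be the $\tau$-quantile of $Y_{iT}$. These models satisfy Assumptions 1–3 with $\psi_{it}=(1,Y_{it})/\sqrt2$, $B=\Lambda=2$, $\varepsilon=0$, $\Theta=[-1,1]$, $M=1$ and $c_0=1/24$.

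**THEOREM 2.** *For each $\tau\in(0,1)$ with $\tau\ne1/2$, there are $c>0$ and $J_0$ such that, whenever $T/(m+1)$ is an integer at least $J_0$,*
$$\inf_{\check\beta}\ \sup_{\mathcal P_{T,m}}E|\check\beta-\beta_0|\ge c\big(N^{-1/2}+\Delta^{1/2}\big),$$
*where the infimum is over all estimators.*

The proof uses two observationally equivalent models. It is related to the bias that early stopping induces in a majority vote (see Cleve and Impagliazzo 1993). The median is excluded because the construction uses symmetric distributions.

For inference, put $g_i=s_{iT}e^{c_i}\phi(Z_i)$ and run the following recursion backward within each half:
$$v_n=0,\qquad v_{i-1}=v_i+\eta\,(g_i\Psi_{iT}-A_i^\top v_i-\nu v_i).\tag{2.3}$$
With sums over all $N$ subjects, define
$$h=\frac1N\sum_i(g_i\Psi_{iT}-A_i^\top v_i),\qquad\hat\sigma^2(\gamma)=\frac1N\sum_i\big(g_i-\hat\theta+\langle v_i,b_i-A_i\gamma\rangle\big)^2,$$
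$$\hat\Gamma=\Big\{\gamma:\|\gamma\|\le B,\ \ \frac1N\sum_i|\gamma-\tilde\gamma_{(i)}|_i^2\le N^{-1/2}\Big\}.$$
In the next condition, $T$, $m$, $\phi$ and the whole data generating process may vary with $N$.

**ASSUMPTION 4.** *The constants $B$ and $\Lambda$ are fixed, and the features take values in a fixed compact subset of $\mathcal H$. Also $|\phi|\le1$, and $\operatorname{Var}\phi(Z_i)$ is bounded away from zero. Finally, $\nu\to0$, $N\nu\to\infty$, $N\Delta^2/\nu\to0$ and $N\varepsilon^2\to0$.*

If $N\Delta$ is bounded, one may take $\nu=\log(N)/N$.

**THEOREM 3.** *Under Assumptions 1, 2 and 4,*
$$\frac{\sqrt N\,\big(\hat\theta+\langle h,\gamma^*\rangle-\theta\big)}{\hat\sigma(\gamma^*)}\rightsquigarrow\mathcal N(0,1).\tag{2.4}$$
*If $z$ is the $1-a/2$ standard normal quantile, the set*
$$\mathcal C=\bigcup_{\gamma\in\hat\Gamma}\Big[\hat\theta+\langle h,\gamma\rangle\pm z\,\hat\sigma(\gamma)/\sqrt N\Big]$$
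*satisfies $\liminf P(\theta\in\mathcal C)\ge1-a$ and has diameter $O_p(\nu^{1/2})$. If, in addition, $N\nu^2\langle\gamma^*,(\Sigma+\nu I)^{-1}\gamma^*\rangle\to0$ with $\Sigma=E\Sigma_i$, then the term $\langle h,\gamma^*\rangle$ can be dropped from (2.4).*

Since the result holds along arbitrary sequences of models, coverage is uniform. As in Armstrong and Kolesár (2018), the set allows for the largest bias compatible with the bound $B$. Confidence sets for a quantile follow by inverting the test with $\phi=\tau-1\{Y_{it}\le y\}$. A Bonferroni bound across arms then gives sets for quantile treatment effects.

## 3. Examples

### 3.1. Case 1: Selection on the missing outcome

Let $\lambda_{it}=f(t/T,W_{it})$, where $W_{it}$ contains the current outcome, some lags, treatment status and covariates. Suppose that $f$ is an unknown function in a ball of the Sobolev space $H^s(\mathbb R^d)$, with $s>d/2$. This space has a bounded continuous reproducing kernel $K$. After normalization, Assumption 2 holds with $\psi_{it}=K((t/T,W_{it}),\cdot)$ and $m=\varepsilon=0$.

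Theorem 1 gives the rate $N^{-1/2}+T^{-1/2}$. If $W_{it}$ is bounded, the features lie in a compact set, and logit models with a smooth index and intercept $-\log T$ for the odds of leaving are included. The function $f$ need not be identified. For instance, when readings are serially independent, the past is an irrelevant instrument for the current outcome.

### 3.2. Case 2: Selection on individual effects

Now let $\lambda_{it}=f(t/T,W_{it},\alpha_i)$, where $f$ is as in Case 1 and is $K_0$-Lipschitz in the latent vector $\alpha_i$. Suppose that some statistic $\hat\alpha_{it}$ of $Z_{i0},\ldots,Z_{it}$ satisfies $E\|\hat\alpha_{it}-\alpha_i\|^2\le V/t$ in the population without attrition. Use $\hat\alpha_{it}$ in place of $\alpha_i$ in the features. Then $|r_{it}|\le K_0\|\hat\alpha_{it}-\alpha_i\|$, and
$$E\,\bar r_i^2\le\frac{K_0^2V}T\sum_{t=1}^T\omega_t\le\frac{2K_0^2V}T.$$
The rate is again $N^{-1/2}+T^{-1/2}$, although the effects of early leavers are poorly estimated.

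In the linear model $Y_{it}=X_{it}'\beta+a_i+u_{it}$ with i.i.d. readings within subjects and finite second moments, take $\alpha_i$ to be the subject's long-run mean of $(Y_{it},X_{it})$ and $\hat\alpha_{it}$ the running mean. With mean-zero errors, $a_i$ is a linear function of $\alpha_i$. No preliminary estimate of $\beta$ is needed.

### 3.3. Case 3: A smart meter design

The Irish trial used by Harding and Lamarche (2019) has 363 days of half-hourly readings. Suppose, for illustration, that $\Lambda=1$, which permits about 63 percent attrition. With $T=17{,}424$ and $m=0$, Proposition 1 determines the probability of any event to within $0.004$. If exit may depend on the entire current day, we treat each day as one vector reading, and the bound is $0.027$. Worst-case bounds for the distribution of the final reading have a width equal to the attrition rate.

## 4. Conclusions

Frequent readings can substitute for a refreshment sample even if they are noisy and arbitrarily dependent. What matters is that the risk of exit is spread over many readings, and that what drives exit soon appears in the record. The remaining error is of order $\sqrt{(m+1)/T}$, and no estimator can remove it uniformly.

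The procedure requires upper bounds on $\Lambda$, $B$ and $m$. We have not optimized the constants or studied the estimator numerically, and our optimality claim concerns the rate and not the asymptotic variance.

## Appendix A. Proofs

Unless stated otherwise, $C$ depends only on $B$ and $\Lambda$ and may change from line to line. The $L^q$ norm of a random variable is $\|\cdot\|_q$. We use $1\le k_t\le2$, $\omega_t\ge1/T$ and $\sum_{t\le T}\omega_t\le2$. In particular, $\operatorname{tr}\Sigma_i\le3$ and $|v|_i^2\le3\|v\|^2$.

***Proof of Proposition 1.*** We omit the index $i$. Let $\mathcal F_t=\sigma(Z_0,\ldots,Z_t)$ and $G_t=E_P(S_t\mid\mathcal F_t)$, and define $G_t'$ likewise in the second model. Both are positive. Equality of the observed distributions gives $G_t\,dP=G_t'\,dP'$ on $\mathcal F_t$. Hence $P$ and $P'$ are equivalent, and $D_t=G_t/G_t'$ is the density of $P'$ with respect to $P$ on $\mathcal F_t$, with $D_0=1$.

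The variable $S_{(t-m)^+}$ is $\mathcal F_t$-measurable, and $e^{-m\Lambda/T}S_{(t-m)^+}\le S_t\le S_{(t-m)^+}$. The same bounds therefore hold for $G_t$. For $1\le j\le m+1$ with $t+j\le T$, it follows that
$$-(2m+1)\Lambda/T\le\log(G_{t+j}/G_t)\le m\Lambda/T,$$
and likewise for $G'$. Thus $X=\log(D_{t+j}/D_t)$ satisfies $|X|\le a:=(3m+1)\Lambda/T$. Since $E_P(e^X\mid\mathcal F_t)=1$, Hoeffding's lemma gives $0\le E_P(X\mid\mathcal F_t)+a^2/2$.

Summing over $J=\lceil T/(m+1)\rceil$ blocks bounds the Kullback–Leibler divergence $-E_P\log D_T$ by $Ja^2/2$. Pinsker's inequality bounds the total variation distance by $a\sqrt J/2$. The second inequality in the statement uses $J\le2/\Delta$. ∎

**LEMMA 1.** *The inequalities (2.2) hold. Define*
$$\mu_i=\sum_{t=1}^Tk_t\,(s_{i,t-1}-s_{it}-s_{it}\lambda_{it}/T)\,\Psi_{i,t-1},\qquad c_i^*=-\log S_{iT},\qquad z_i=c_i^*-\langle\gamma^*,\Psi_{iT}\rangle .$$
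*Under Assumptions 1 and 2, $E(\mu_i\mid U_i)=0$ and $c_i^*\in[0,\Lambda]$. Moreover, for all $v\in\mathcal H$,*
$$|\langle v,\mu_i\rangle|\le2(1+\Lambda)|v|_i,\tag{A.1}$$
$$|\langle v,b_i-A_i\gamma^*-\mu_i\rangle|\le2\bar r_i|v|_i+10B\Delta\|v\|,\tag{A.2}$$
$$|z_i|\le\sqrt2\,\bar r_i+(2B+\Lambda^2)\Delta.\tag{A.3}$$

*Proof.* Put $x_t=\langle v,\Psi_{it}\rangle$, so that $x_0=0$. Since $x_t(x_t-x_{t-1})\ge(x_t^2-x_{t-1}^2)/2$, summation by parts gives
$$\langle v,A_iv\rangle=\sum_{t=1}^{T_i}k_tx_t(x_t-x_{t-1})\ge\frac12k_{T_i}x_{T_i}^2+\frac12\sum_{t=1}^{T_i}(k_{t-1}-k_t)x_{t-1}^2 .$$
As $k_{t-1}-k_t\ge\omega_t/2$, the first inequality in (2.2) follows. The second follows from
$$\|A_i^\top v\|=\Big\|\frac1T\sum_{t\le T_i}k_tx_t\psi_{it}\Big\|\le2\Big(\frac1T\sum_{t\le T_i}x_t^2\Big)^{1/2}\le2|v|_i.$$
The third is immediate.

Equation (2.1) gives $E(\mu_i\mid U_i)=0$. Also $|\langle v,\mu_i\rangle|\le2|x_{T_i}|+2\Lambda T^{-1}\sum_{t\le T_i}|x_{t-1}|$, which gives (A.1).

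Let $f_t=\langle\gamma^*,\psi_{it}\rangle$ and $d_t=f_{(t+m_i)\wedge T}-f_t$, so that $\lambda_{it}=f_t+d_t+r_{it}$. By telescoping, every partial sum of $d_t/T$ is at most $2Bm/T$ in absolute value. Now
$$\langle v,b_i-A_i\gamma^*-\mu_i\rangle=\frac1T\sum_{t\le T_i}k_tx_{t-1}r_{it}+\frac1T\sum_{t\le T_i}k_tx_{t-1}d_t-\frac1T\sum_{t\le T_i}k_tf_t(x_t-x_{t-1}).$$
Because $\bar r_i^2=\sum_tr_{it}^2/(T^2\omega_t)$, the Cauchy–Schwarz inequality bounds the first term by $2\bar r_i|v|_i$. The sequence $k_tx_{t-1}$ is bounded by $2\|v\|$ and has total variation at most $3\|v\|$. Summation by parts therefore bounds the second term by $10Bm\|v\|/T$. The third is bounded by $2B\|v\|/T$. This proves (A.2).

Finally, $0\le T^{-1}\sum_t\lambda_{it}-c_i^*\le\Lambda^2/(2T)$ and $T^{-1}\sum_t|r_{it}|\le\sqrt2\,\bar r_i$. Together with the bound on the sum of $d_t/T$, these give (A.3). ∎

**LEMMA 2.** *Let $g_1,\ldots,g_n$ be any real numbers with $g_i=0$ when $s_{iT}=0$. Let $v_i$ follow the recursion in (2.3) from an arbitrary $v_n$. Then*
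$$\frac{\|v_0\|^2}\eta+\frac18\sum_{i=1}^n|v_i|_i^2+\nu\sum_{i=1}^n\|v_i\|^2\le\frac{\|v_n\|^2}\eta+9\sum_{i=1}^ng_i^2.\tag{A.4}$$
*If $v_n=0$, then $\max_i\|v_i\|^2\le9\max_ig_i^2/\nu$, and*
$$\sum_{i=1}^ng_i\langle\gamma_i-\gamma^*,\Psi_{iT}\rangle=\sum_{i=1}^n\langle v_i,b_i-A_i\gamma^*\rangle-\Big\langle\frac{v_0}\eta+\nu\sum_{i=1}^nv_i,\ \gamma^*\Big\rangle.\tag{A.5}$$

*Proof.* Expanding the square and using (2.2),
$$\|v_{i-1}\|^2\le\|v_i\|^2+2\eta|g_i||v_i|_i-\frac\eta2|v_i|_i^2-2\eta\nu\|v_i\|^2+3\eta^2\big(g_i^2+4|v_i|_i^2+\nu^2\|v_i\|^2\big).$$
Use $12\eta=1/4$, $\nu\le1$ and $2|g_i||v_i|_i\le8g_i^2+|v_i|_i^2/8$ to obtain
$$\|v_{i-1}\|^2\le(1-\eta\nu)\|v_i\|^2-\frac\eta8|v_i|_i^2+9\eta g_i^2 .$$
Summation gives (A.4), and induction gives the bound on the maximum.

Let $O_i=I-\eta(A_i+\nu I)$ and $D_i=\gamma_i-\gamma^*$. The forward and backward recursions are
$$D_{i+1}=O_iD_i+\eta(b_i-A_i\gamma^*-\nu\gamma^*),\qquad v_{i-1}=O_i^\top v_i+\eta g_i\Psi_{iT}.$$
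Hence
$$\langle v_i,D_{i+1}\rangle-\langle v_{i-1},D_i\rangle=\eta\langle v_i,b_i-A_i\gamma^*-\nu\gamma^*\rangle-\eta g_i\langle D_i,\Psi_{iT}\rangle .$$
Since $v_n=0$ and $D_1=-\gamma^*$, the left side sums to $\langle v_0,\gamma^*\rangle$. This gives (A.5). ∎

**LEMMA 3.** *Let $\mathcal E=N^{-1}\sum_i|\tilde\gamma_{(i)}-\gamma^*|_i^2$. Under Assumptions 1 and 2, $\|\mathcal E\|_2\le C(N^{-1/2}+\Delta+\varepsilon)$. If Assumption 4 also holds, $\mathcal E=o_p(N^{-1/2})$.*

*Proof.* It suffices to treat one half. Let $\bar\mu$, $\bar\Sigma$ and $\tilde\varepsilon^2$ be the averages of $\mu_i$, $\Sigma_i$ and $\bar r_i^2$ over the half used in Step 1. Let $\bar\Sigma'$ be the average of $\Sigma_i$ over the other half. Put $D=\tilde\gamma-\gamma^*$, so that $\|D\|\le2B$.

Either $\kappa=0$ or $\|\tilde\gamma\|=B$. In both cases $\langle D,\bar b-\bar A\tilde\gamma\rangle=\kappa\langle D,\tilde\gamma\rangle\ge0$. By (2.2) and (A.2),
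$$\tfrac14\langle D,\bar\Sigma D\rangle\le\langle D,\bar AD\rangle\le\langle D,\bar b-\bar A\gamma^*\rangle\le\langle D,\bar\mu\rangle+2\tilde\varepsilon\langle D,\bar\Sigma D\rangle^{1/2}+20B^2\Delta .$$
The middle term on the right is at most $\langle D,\bar\Sigma D\rangle/8+8\tilde\varepsilon^2$. Consequently both $\langle D,\Sigma D\rangle$ and $\langle D,\bar\Sigma'D\rangle$ are at most
$$8|\langle D,\bar\mu\rangle|+|\langle D,(\bar\Sigma-\Sigma)D\rangle|+|\langle D,(\bar\Sigma'-\Sigma)D\rangle|+64\tilde\varepsilon^2+160B^2\Delta.\tag{A.6}$$
The $\mu_i$ are independent, centered and bounded. The $\Sigma_i$ are independent with Hilbert–Schmidt norm at most 3. The first three terms of (A.6) therefore have $L^2$ norm at most $Cn^{-1/2}$. Since $|r_{it}|\le\Lambda+B$, we also have $\|\tilde\varepsilon^2\|_2\le C\varepsilon$. This proves the first claim.

Under Assumption 4, both $\Delta$ and $\varepsilon$ are $o(n^{-1/2})$, so the last two terms of (A.6) are $o_p(n^{-1/2})$. Let $G=\Sigma+n^{-1/2}I$. The first part of the proof gives $\|G^{1/2}D\|=O_p(n^{-1/4})$. By (A.1), $\mu_i\otimes\mu_i\preceq C\Sigma_i$. Also $\Sigma_i^2\preceq3\Sigma_i$. Therefore
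$$E\|G^{-1/2}\bar\mu\|^2+E\|G^{-1/2}(\bar\Sigma-\Sigma)\|_{HS}^2\le C\operatorname{tr}(G^{-1}\Sigma)/n,$$
and the same holds with $\bar\Sigma'$.

Let $\Pi$ be an orthogonal projection of rank $J$, and let $\mathcal K$ be the compact set containing the features. The eigenvalues of $\Sigma$ beyond the $J$ largest sum to at most $\operatorname{tr}((I-\Pi)\Sigma)$. Hence
$$\operatorname{tr}(G^{-1}\Sigma)\le J+3\sqrt n\,\sup_{\psi\in\mathcal K}\|(I-\Pi)\psi\|^2 .$$
By compactness the supremum can be made arbitrarily small, so the trace is $o(\sqrt n)$. By the Cauchy–Schwarz inequality, each of the first three terms of (A.6) is $O_p(n^{-1/4})\,o_p(n^{-1/4})$. ∎

***Proof of Theorem 1.*** (i) Let $g_i$ and $v_i$ be as in (2.3), and put $g_i^*=s_{iT}e^{c_i^*}\phi(Z_i)$. By (2.1), $E(g_i^*\mid U_i)=\phi(Z_i)$. The definition of $w_i$ gives
$$w_i\phi(Z_i)=g_i^*+g_i\langle\gamma_i-\gamma^*,\Psi_{iT}\rangle-s_{iT}\phi(Z_i)\big\{e^{c_i}z_i+e^{c_i^*}-e^{c_i}(1+c_i^*-c_i)\big\}.\tag{A.7}$$
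Both $c_i$ and $c_i^*$ lie in $[0,\Lambda]$, and truncation can only bring $c_i$ closer to $c_i^*$. Thus $s_{iT}|c_i-c_i^*|\le\min(\Lambda,|z_i|)+|\tilde\gamma_{(i)}-\gamma^*|_i$, and
$$s_{iT}(c_i-c_i^*)^2\le2\Lambda|z_i|+2|\tilde\gamma_{(i)}-\gamma^*|_i^2.\tag{A.8}$$
By Taylor's theorem, the last term of (A.7) is bounded in absolute value by $C(|z_i|+|\tilde\gamma_{(i)}-\gamma^*|_i^2)$.

Summing (2.3) shows that $Nh$ is the sum over the two halves of $v_0/\eta+\nu\sum_{i=1}^nv_i$. Since $|g_i|\le e^\Lambda$, inequality (A.4) gives, for every sample,
$$\frac1N\sum_i|v_i|_i^2\le C,\qquad\frac1N\sum_i\|v_i\|^2\le\frac C\nu,\qquad\|h\|\le C(N^{-1/2}+\nu^{1/2}).\tag{A.9}$$
Average (A.7), and apply (A.5), (A.2), (A.3) and (A.9). With $\hat\varepsilon^2=N^{-1}\sum_i\bar r_i^2$, we obtain
$$\hat\theta-\theta=\mathbb M(\phi)-\langle h,\gamma^*\rangle+\mathcal R(\phi),\qquad|\mathcal R(\phi)|\le C\big(\hat\varepsilon+\Delta\nu^{-1/2}+\mathcal E\big),\tag{A.10}$$
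where
$$\mathbb M(\phi)=\frac1N\sum_i\big\{g_i^*-\theta+\langle v_i,\mu_i\rangle\big\}.$$

Condition on the half used in Step 1. In the other half, $v_i$ depends only on subjects $i+1,\ldots,n$. The summands of $\mathbb M(\phi)$ in that half, read in reverse order, are therefore martingale differences. By (A.1) and (A.9), their squares sum to at most $CN$. Burkholder's inequality (Hall and Heyde 1980, Theorem 2.10) states that $\|\sum\xi_i\|_q\le C_q\|(\sum\xi_i^2)^{1/2}\|_q$ for martingale differences $\xi_i$ and $1<q<\infty$. Applying it to each half gives
$$\|\mathbb M(\phi)\|_q\le C_qN^{-1/2}.\tag{A.11}$$

Since $\Delta\le\nu$, the other two terms in (A.10) are together bounded by
$$R=C(N^{-1/2}+\nu^{1/2}+\hat\varepsilon+\mathcal E).$$
This variable does not depend on $\phi$, and Lemma 3 gives $\|R\|_2\le C(N^{-1/2}+\nu^{1/2}+\varepsilon)$. Part (i) follows.

(ii) Constants may now depend on $M,c_0$ and $p$. All terms in (A.10) are linear in $\phi$, so their bounds scale with $\sup|\phi|$. Put $\mathbb X(\beta)=\mathbb M(L_\beta-L_{\beta_0})$ and $d=\|\hat\beta-\beta_0\|$. The definition of $\hat\beta$, Assumption 3 and (A.10) give
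$$c_0d^2\le|\mathbb X(\hat\beta)|+MRd.\tag{A.12}$$

The process $\mathbb X$ is continuous. Take $q=p+2$. By (A.11), $\|\mathbb X(\beta)-\mathbb X(\beta')\|_q\le CN^{-1/2}\|\beta-\beta'\|$. The chaining inequality (van der Vaart and Wellner 1996, Corollary 2.2.5) bounds the $L^q$ norm of the oscillation of such a process over a set by $CN^{-1/2}\int_0^{\mathrm{diam}}\mathcal D(u)^{1/q}du$, where $\mathcal D$ is the packing number. In a ball of radius $\delta$ we have $\mathcal D(u)\le(C\delta/u)^p$. Hence
$$\Big\|\sup_{\|\beta-\beta_0\|\le\delta}|\mathbb X(\beta)|\Big\|_q\le C\delta N^{-1/2}.$$

Let $\delta_j=2^jN^{-1/2}$. If $d>2MR/c_0$ and $\delta_{j-1}<d\le\delta_j$, then (A.12) implies that the supremum at radius $\delta_j$ is at least $c_0\delta_j^2/8$. By Markov's inequality this has probability at most $C2^{-jq}$. Therefore
$$Ed^2\le N^{-1}+4M^2c_0^{-2}ER^2+C\sum_{j\ge1}\delta_j^22^{-jq}\le C(N^{-1}+ER^2).\qquad∎$$

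***Proof of Theorem 2.*** Here $c$ denotes positive constants that depend only on $\tau$. Let $\ell=m+1$ and $J=T/\ell\ge2$. We construct two models, indexed by $\pm$. In both, $Y_t=V_{\lfloor t/\ell\rfloor}$ with $V_0=0$, and $\lambda_t=1\pm Y_{(t+m)\wedge T}$.

Call the periods $(j-1)\ell+1,\ldots,j\ell$ stage $j$. Throughout stage $j$, the probability of staying one more period is $1/a(\pm V_j)$, where $a(y)=1+(1+y)/T$. The value $V_j$ is observed exactly when the subject survives the whole stage.

Let $k$ be the largest odd integer below $J$, and let $\varsigma=\operatorname{sign}(V_1+\cdots+V_k)$. For $1\le j<J$, let $Q_j$ be uniform on $\{-1,1\}$. Let $Q_J$ have density $\frac12(1+\frac\varsigma2\cos\pi y)$ on $[-1,1]$. In model $\pm$, let the law of $V_j$ given the earlier values be
$$\frac{a(\pm y)^\ell\,Q_j(dy)}{C_j},\qquad C_j=\int a(y)^\ell\,Q_j(dy).$$
Each $Q_j$ is symmetric, so $C_j$ normalizes both laws.

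Condition on $V_1,\ldots,V_{j-1}$ and on reaching stage $j$. Given the earlier values, reaching that stage is independent of $V_j$. The probability of surviving $u\le\ell$ further periods is $C_j^{-1}\int a(\pm y)^{\ell-u}Q_j(dy)$, which by symmetry does not depend on the sign. The joint law of surviving the stage and observing $V_j\in dy$ is $Q_j(dy)/C_j$ in both models. The two models are therefore observationally equivalent.

The variables $V_1,\ldots,V_k$ are i.i.d. signs with mean $\pm\delta$, where
$$\delta=\frac{(1+2/T)^\ell-1}{(1+2/T)^\ell+1}\in\Big[\frac1{J+1},\frac1J\Big].$$
For i.i.d. signs with mean $x$, the derivative of $E\varsigma$ in $x$ is $k$ times the probability of a tie among $k-1$ of them:
$$k\binom{k-1}{(k-1)/2}2^{-(k-1)}(1-x^2)^{(k-1)/2}.$$
This is at least $c\sqrt k$ for $0\le x\le1/J$. Hence $e_J:=E_+\varsigma=-E_-\varsigma\ge cJ^{-1/2}$.

The ratio $a(\pm y)^\ell/C_J$ lies in $[e^{-2/J},e^{2/J}]$. The density of $Y_T$ thus lies between $1/(4e)$ and $3e/4$, so both models belong to $\mathcal P_{T,m}$. Its distribution functions are
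$$F_\pm(y)=\frac{1+y}2\pm e_J\frac{\sin\pi y}{4\pi}+O(1/J).$$
At $y=2\tau-1$ the sine is nonzero. For $J\ge J_0$, the numbers $F_\pm(2\tau-1)-\tau$ then have opposite signs and absolute values at least $cJ^{-1/2}$. Since the densities are at most 3, the two $\tau$-quantiles differ by at least $cJ^{-1/2}=c\Delta^{1/2}$. Any estimator has the same law in both models, so its risk in one of them is at least half this difference.

For the other term, take no attrition, $Y_t=0$ for $t<T$, and densities $\frac12\{1\pm(2\sqrt N)^{-1}\cos\pi y\}$ for $Y_T$. The quantiles differ by at least $cN^{-1/2}$. The chi-squared divergence for one subject is at most $1/N$, so the two samples have Kullback–Leibler divergence at most 1 and total variation distance at most $1/\sqrt2$. Le Cam's two-point bound gives a risk of at least $cN^{-1/2}$. The larger of the two lower bounds is at least their average. ∎

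***Proof of Theorem 3.*** Assumption 4 implies $\Delta=o(\nu)$, so the proof of Theorem 1 applies for large $N$. By (A.10) and Lemma 3,
$$\sqrt N\big(\hat\theta+\langle h,\gamma^*\rangle-\theta\big)=\sqrt N\,\mathbb M(\phi)+o_p(1).$$

We first remove the dependence on Step 1. Let $v_i^*$ solve (2.3) with $g_i^*$ in place of $g_i$, and put $\xi_i=g_i^*-\theta+\langle v_i^*,\mu_i\rangle$. By linearity of the recursion, (A.4), (A.8), (A.3) and Lemma 3,
$$\frac1N\sum_iE|v_i-v_i^*|_i^2\le\frac{72}N\sum_iE(g_i-g_i^*)^2\to0.\tag{A.13}$$
Within each half, the variables $\langle v_i-v_i^*,\mu_i\rangle$ are martingale differences in reverse order. Thus (A.1) and (A.13) give $\sqrt N\,\mathbb M(\phi)=N^{-1/2}\sum_i\xi_i+o_p(1)$.

The $\xi_i$, listed one half after the other and in reverse order within each, form a martingale difference array. By Lemma 2 and (A.1), $\max_i|\xi_i|\le C\nu^{-1/2}=o(\sqrt N)$ and $Q:=N^{-1}\sum_i\xi_i^2\le C$. Since $E(\xi_i\mid U_i,v_i^*)=\phi(Z_i)-\theta$, we have $\sigma_N^2:=EQ\ge\operatorname{Var}\phi(Z_i)$.

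We next show that $Q-\sigma_N^2\to0$ in probability. Cut each half into $J=\lceil\sqrt{n\nu}\rceil$ consecutive blocks of size at most $2n/J$. Restart the recursion for $v^*$ from zero in each block, and call the resulting quantities $v_i^\circ$ and $Q^\circ$. Within a block, $v_i^*-v_i^\circ$ follows the recursion with all $g_i=0$, from a starting value of squared norm at most $C/\nu$. By (A.4), $\sum_i|v_i^*-v_i^\circ|_i^2\le CJ/\nu$. Hence
$$|\sqrt Q-\sqrt{Q^\circ}|\le C\sqrt{J/(N\nu)}\to0.$$
By (A.4) again, $Q^\circ$ is a sum of $2J$ independent terms, each in $[0,C/J]$. Its variance tends to zero, and so does that of $Q$.

By McLeish (1974, Theorem 2.3), the sum of a martingale difference array is asymptotically standard normal if its largest term tends to zero in $L^2$ and its sum of squares tends to one in probability. Therefore $\sum_i\xi_i/(\sigma_N\sqrt N)\rightsquigarrow\mathcal N(0,1)$.

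The quantity squared in the $i$th term of $\hat\sigma^2(\gamma^*)$ differs from $\xi_i$ by
$$(g_i-g_i^*)-(\hat\theta-\theta)+\langle v_i-v_i^*,\mu_i\rangle+\langle v_i,b_i-A_i\gamma^*-\mu_i\rangle .$$
The sample mean squares of the first three terms tend to zero in probability, by (A.13), (A.1) and Theorem 1. By (A.2) and $\max_i\|v_i\|^2\le C/\nu$, that of the last is at most $C(\hat\varepsilon^2+\Delta^2)/\nu=o_p(1)$. Thus $\hat\sigma(\gamma^*)/\sigma_N\to1$ in probability, which proves (2.4).

By Lemma 3, $P(\gamma^*\in\hat\Gamma)\to1$, and coverage follows. For $\|\gamma\|\le B$ we have $|\langle v_i,b_i-A_i\gamma\rangle|\le2(1+B)|v_i|_i$. By (A.9), $\sup_{\|\gamma\|\le B}\hat\sigma(\gamma)=O_p(1)$ and $\|h\|\le C\nu^{1/2}$ for large $N$. This gives the bound on the diameter.

Finally, the terms $v_0$ contribute at most $C/(N\sqrt\nu)=o(N^{-1/2})$ to $\|h\|$. The rest of $h$ is $\nu\bar v$, where $\bar v=N^{-1}\sum_iv_i$. Since $v_i$ is independent of subject $i$, $E\langle v_i,\Sigma v_i\rangle=E|v_i|_i^2$. Convexity and (A.9) then give $E\langle\bar v,(\Sigma+\nu I)\bar v\rangle\le C$. Hence
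$$N\,E\langle\nu\bar v,\gamma^*\rangle^2\le CN\nu^2\langle\gamma^*,(\Sigma+\nu I)^{-1}\gamma^*\rangle,$$
which proves the last statement. ∎
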